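\documentclass{article}
\usepackage{amsmath, amsthm, amssymb}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\epsilon}
\newcommand{\vp}{\vec p}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Beta}{Beta}
\DeclareMathOperator{\Dir}{Dir}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}

\title{Subgaussianity of the Beta Distribution from an Integrating Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In Bayesian adaptive data analysis, a concentrated posterior lets one sample answer many adaptively chosen queries. In 2016, Elder \cite{elder} obtained such a guarantee for Dirichlet priors by proving that $\Beta(\alpha,\beta)$ is subgaussian with variance proxy $1/(4(\alpha+\beta)+2)$. He conjectured the sharper value $1/(4(\alpha+\beta+1))$, which Marchal and Arbel \cite{marchal} established in 2017.

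In this paper, we prove the sharper bound, and hence Elder's theorem, in a few lines of calculus. One integration by parts gives a first-order equation for the logarithmic derivative $m$ of the moment generating function. We insert the estimate $m(1-m)\le1/4$ and integrate twice. The argument covers all $\alpha,\beta>0$ at once and uses no other inequality.
\end{abstract}

\section{Introduction}

Adaptive data analysis asks how a sample can be reused when each question depends on the answers to earlier ones. Dwork, Feldman, Hardt, Pitassi, Reingold and Roth \cite{dwork} modeled this as a game between an analyst, who poses queries, and a curator, who holds the data. Elder \cite{challenges} proposed a Bayesian version in which the two players share a correct prior. He then showed \cite{elder} that under a Dirichlet prior, $n=O\left(\frac1{\eps^2}\log\frac q\delta\right)$ samples suffice to answer $q$ adaptive queries to accuracy $\eps$ with probability $1-\delta$, just as for queries fixed in advance.

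The main theorem behind this guarantee says that $\Beta(\alpha,\beta)$ is $\frac1{4(\alpha+\beta)+2}$-subgaussian. Elder proved it by following the posterior mean through an infinite sequence of Bernoulli trials. That proof combines a subgaussian bound for two-valued random variables, Azuma's inequality, and the almost sure convergence of the posterior mean to the true parameter. His other proof, by raw moments, gives a weaker constant.

In 2017, Marchal and Arbel \cite{marchal} characterized the optimal variance proxy and confirmed Elder's conjecture that it is at most $\frac1{4(\alpha+\beta+1)}$. Their idea was to use Kummer's second-order differential equation, which the moment generating function satisfies. Later, Skorski \cite{skorski} derived Bernstein-type bounds from a recursion for the central moments, and Henzi and D\"umbgen \cite{henzi} obtained refined tail bounds directly from the density.

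In this paper, we give a shorter proof of the bound $\frac1{4(\alpha+\beta+1)}$. The closest earlier work is that of Marchal and Arbel, and we start from the same equation. We derive it by the integration by parts known as the Stein identity for the beta distribution \cite{dobler,goldstein}, and then pass to its first-order Riccati form. This form is also known: it appears in Sra and Karp \cite[Eq.~(3.5)]{sra} and is a standard tool for bounding ratios of Kummer functions \cite{segura}. Our contribution is the observation that, with its terms suitably grouped, the Riccati equation yields the sharp constant by direct integration. We have not seen this argument in the literature.

Section \ref{acc} recalls how subgaussianity gives accurate answers. Section \ref{beta} states the main theorem, and its proof in Section \ref{pf} can be read on its own. Section \ref{dir} deduces the guarantee for Dirichlet priors. In Section \ref{disc}, we compare the proof with earlier ones and apply it to skewed distributions, and Section \ref{conc} concludes.

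\section{Subgaussian Posteriors and Accurate Answers}\label{acc}

We call a random variable $X$ \emph{$\sigma^2$-subgaussian}, with \emph{variance proxy} $\sigma^2$, if
\[\log\E\left[e^{\lambda(X-\E X)}\right]\le\frac{\lambda^2\sigma^2}2\qquad\text{for all }\lambda\in\mathbb R.\]
Expanding at $\lambda=0$ shows that this forces $\Var[X]\le\sigma^2$. Markov's inequality with $\lambda=\pm\eps/\sigma^2$ gives
\begin{equation}\Pr[|X-\E X|\ge\eps]\le2e^{-\eps^2/(2\sigma^2)}.\label{tail}\end{equation}

In the Bayesian game, a distribution $\vp$ on $\{1,\dotsc,k\}$ is drawn from the prior, and the curator receives $n$ independent samples from $\vp$. A query is a vector $\vec v\in[0,1]^k$, and its true value is $\vec v\cdot\vp$. The analyst chooses $q$ queries in turn, using only the prior, the previous answers and independent randomness. The \emph{posterior mean curator} answers with the expectation of $\vec v\cdot\vp$ given the samples. The following reduction is Elder's \cite{elder}.

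\begin{prop}\label{accuracy}Suppose that, for every possible sample and every query $\vec v$, the posterior distribution of $\vec v\cdot\vp$ is $\sigma^2$-subgaussian. Then with probability at least $1-2qe^{-\eps^2/(2\sigma^2)}$, all $q$ answers of the posterior mean curator have error less than $\eps$.\end{prop}
\begin{proof}Condition on the samples and on the analyst's randomness. This fixes every query and every answer, while $\vp$ follows the posterior. Apply \eqref{tail} to each of the $q$ queries and take a union bound.\end{proof}

\section{Beta Priors on Coin Flips}\label{beta}

We begin with $k=2$, where the unknown is the bias of a coin.

\begin{defn}For $\alpha,\beta>0$, the distribution $\Beta(\alpha,\beta)$ has density proportional to $x^{\alpha-1}(1-x)^{\beta-1}$ on $(0,1)$.\end{defn}

\begin{thm}\label{main}For all $\alpha,\beta>0$, the distribution $\Beta(\alpha,\beta)$ is $\dfrac1{4(\alpha+\beta+1)}$-subgaussian. In particular, it is $\dfrac1{4(\alpha+\beta)+2}$-subgaussian.\end{thm}

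\begin{rmk}The variance of $\Beta(\alpha,\beta)$ is $\frac{\alpha\beta}{(\alpha+\beta)^2(\alpha+\beta+1)}$, which equals $\frac1{4(\alpha+\beta+1)}$ when $\alpha=\beta$. So no smaller function of $\alpha+\beta$ can serve as the variance proxy.\end{rmk}

We record the consequence for the curator first.

\begin{cor}Under any beta prior, the posterior distribution of the bias after $n$ flips is $\frac1{4(n+1)}$-subgaussian.\end{cor}
\begin{proof}Observing $j$ heads multiplies the density by $x^j(1-x)^{n-j}$. The posterior is therefore $\Beta(\alpha+j,\beta+n-j)$, whose parameters sum to more than $n$, and Theorem \ref{main} applies.\end{proof}

\subsection{Integrating Factor Proof}\label{pf}

\begin{proof}[Proof of Theorem \ref{main}]Let $X\sim\Beta(\alpha,\beta)$, and write
\[s=\alpha+\beta,\qquad\mu=\frac\alpha s,\qquad M(\lambda)=\E[e^{\lambda X}],\qquad m=\frac{M'}M.\]
Since $X$ is bounded, $M$ is smooth, with $M'=\E[Xe^{\lambda X}]$ and $M''=\E[X^2e^{\lambda X}]$.

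The function $x^\alpha(1-x)^\beta e^{\lambda x}$ vanishes at $x=0$ and $x=1$, so its derivative integrates to zero:
\[\int_0^1\bigl(\alpha-sx+\lambda x(1-x)\bigr)e^{\lambda x}\,x^{\alpha-1}(1-x)^{\beta-1}\,dx=0.\]
That is, $\alpha M-sM'+\lambda(M'-M'')=0$, which at $\lambda=0$ says that $\E X=\mu$. Dividing by $M$ and using $M''/M=m'+m^2$, we get
\begin{equation}\lambda m'+s(m-\mu)=\lambda\,m(1-m).\label{riccati}\end{equation}
For $\lambda>0$, multiply by $\lambda^{s-1}$:
\begin{equation}\bigl(\lambda^s(m-\mu)\bigr)'=\lambda^s\,m(1-m)\le\frac{\lambda^s}4.\label{key}\end{equation}
Since $\lambda^s(m-\mu)$ vanishes at $0$, integrating from $0$ and dividing by $\lambda^s$ gives $m-\mu\le\frac\lambda{4(s+1)}$. Since $m=(\log M)'$ and $M(0)=1$, integrating once more gives
\[\log\E\left[e^{\lambda(X-\mu)}\right]=\log M(\lambda)-\mu\lambda\le\frac{\lambda^2}{8(s+1)}.\]
For $\lambda<0$, apply this bound at $-\lambda$ to $1-X\sim\Beta(\beta,\alpha)$.\end{proof}

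\section{Dirichlet Priors on Finite Universes}\label{dir}

For general $k$ and $\alpha_1,\dotsc,\alpha_k>0$, the prior $\Dir(\alpha_1,\dotsc,\alpha_k)$ has density proportional to $\prod_ip_i^{\alpha_i-1}$ on the probability simplex. Equivalently, it is the distribution of $(G_1,\dotsc,G_k)/\sum_iG_i$, where the $G_i$ are independent gamma variables with shapes $\alpha_i$ and scale $1$. Write $A=\sum_i\alpha_i$. Elder's reduction to counting queries \cite{elder} carries Theorem \ref{main} over with the same constant.

\begin{thm}\label{dirichlet}If $\vp\sim\Dir(\alpha_1,\dotsc,\alpha_k)$ and $\vec v\in[0,1]^k$, then $\vec v\cdot\vp$ is $\frac1{4(A+1)}$-subgaussian.\end{thm}

After $n$ samples with counts $c_1,\dotsc,c_k$, the posterior is $\Dir(\alpha_1+c_1,\dotsc,\alpha_k+c_k)$. Proposition \ref{accuracy} therefore applies with $\sigma^2=\frac1{4(A+n+1)}<\frac1{4n}$, and yields Elder's guarantee:

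\begin{cor}\label{wins}Under any Dirichlet prior, if $n\ge\frac1{2\eps^2}\log\frac{2q}\delta$, then with probability at least $1-\delta$ the posterior mean curator answers all $q$ adaptive queries to within $\eps$.\end{cor}

\begin{proof}[Proof of Theorem \ref{dirichlet}]For fixed $\lambda$, the function $\vec v\mapsto\E[\exp(\lambda\,\vec v\cdot(\vp-\E\vp))]$ is convex, so its maximum over $[0,1]^k$ is attained at a vertex. We may thus assume that $\vec v$ is the indicator of a set $S$. If $S$ or its complement is empty, then $\vec v\cdot\vp$ is constant. Otherwise, $\sum_{i\in S}G_i$ and $\sum_{i\notin S}G_i$ are independent gamma variables with shapes $a=\sum_{i\in S}\alpha_i$ and $A-a$. Hence $\vec v\cdot\vp\sim\Beta(a,A-a)$, and Theorem \ref{main} finishes the proof.\end{proof}

\section{Discussion}\label{disc}

We keep the notation of Section \ref{pf}. Note that $m(\lambda)$ and $m'(\lambda)$ are the mean and variance of $X$ after its distribution is reweighted by $e^{\lambda x}$. In particular, $m'\ge0$.

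\subsection{Comparison with Earlier Proofs}

For a Bernoulli variable, the reweighted mean satisfies $m'=m(1-m)\le\frac14$, and integrating twice is the textbook proof of Hoeffding's lemma \cite[Lemma 2.2]{blm}. This is \eqref{key} with $s=0$, and our argument is modeled on it. Elder's martingale proof needs the Bernoulli bound for each increment, after which it must still combine the increments, identify the limit and sum a series. With the factor $\lambda^s$, the calculation that handles one increment handles the whole beta distribution, and it gives a better constant.

Marchal and Arbel \cite[Sections 2.3.1--2.3.2]{marchal} work with the difference $e^{\mu\lambda+\sigma^2\lambda^2/2}-M(\lambda)$. They compute the inhomogeneous second-order equation it satisfies and find the sign of the forcing term from the discriminant of a quadratic. They then show that the difference is positive near $0$ by a Taylor expansion, and rule out a first zero by contradiction using Rolle's theorem. The case $\alpha=\beta$ needs either a higher-order expansion or a separate moment calculation. Line \eqref{key} replaces all of these steps, and it produces the value of $\sigma^2$ without our having to know it in advance. Their analysis goes on to characterize the optimal proxy for $\alpha\ne\beta$, which we do not attempt.

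There is also a standard argument that a bounded Stein kernel implies subgaussianity (see \cite{saumard}). The kernel here is $x(1-x)/s$, so that argument gives the proxy $\frac1{4s}$. This falls short of Elder's theorem for every $s$ and diverges as $s\to0$. It is exactly what one gets by dropping the term $\lambda m'$ from \eqref{riccati}. The integrating factor keeps that term, which turns $s$ into $s+1$.

\subsection{Skewed Beta Distributions}

When $\mu$ is far from $\frac12$, it is better for small $\lambda$ to bound $m(1-m)$ by its tangent line at $\mu$. Doing so recovers the estimate on $m$ that underlies Skorski's Bernstein inequality \cite{skorski}, without the moment recursion.

\begin{prop}Let $c=\frac{(1-2\mu)_+}{s+2}$, where $x_+=\max(x,0)$. If $\lambda>0$ and $c\lambda<1$, then
\[m(\lambda)-\mu\le\frac{\lambda\Var[X]}{1-c\lambda}\qquad\text{and}\qquad\log\E\left[e^{\lambda(X-\mu)}\right]\le\frac{\lambda^2\Var[X]}{2(1-c\lambda)}.\]\end{prop}
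\begin{proof}Let $H=\sup_{0<t\le\lambda}(m(t)-\mu)/t$. This is finite and nonnegative because $m$ is smooth and nondecreasing with $m(0)=\mu$. For $0<t\le\lambda$,
\[m(t)(1-m(t))\le\mu(1-\mu)+(1-2\mu)(m(t)-\mu)\le\mu(1-\mu)+(1-2\mu)_+Ht.\]
Using this in place of $\frac14$ in \eqref{key} and integrating, we find
\[\frac{m(t)-\mu}t\le\frac{\mu(1-\mu)}{s+1}+cHt\le\Var[X]+c\lambda H.\]
Taking the supremum gives $H\le\Var[X]/(1-c\lambda)$, which implies the first claim. The second follows by integrating $m(t)-\mu\le Ht$ over $[0,\lambda]$.\end{proof}

\section{Conclusion}\label{conc}

Elder's theorem, in the sharp form that he conjectured, follows from one integration by parts and the inequality $m(1-m)\le\frac14$. Together with his two reductions, this gives a short and complete derivation of the guarantee for Dirichlet priors in Corollary \ref{wins}.

Elder also conjectured similar concentration for binomial, multinomial, geometric and Poisson models. The queries in those models are nonlinear functions of the parameter, so integration by parts does not directly give a closed equation for the moment generating function. It would be interesting to know whether a differential inequality like \eqref{key} still holds there.

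\begin{thebibliography}{99}

\bibitem{blm}S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}. Oxford University Press, 2013.

\bibitem{dobler}C. D\"obler. Stein's method of exchangeable pairs for the Beta distribution and generalizations. \emph{Electronic Journal of Probability} 20, 2015. arXiv:1411.4477.

\bibitem{dwork}C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold and A. Roth. Preserving statistical validity in adaptive data analysis. In \emph{Proceedings of STOC}, 2015.

\bibitem{elder}S. Elder. Bayesian adaptive data analysis guarantees from subgaussianity. arXiv:1611.00065, 2016.

\bibitem{challenges}S. Elder. Challenges in Bayesian adaptive data analysis. arXiv preprint, 2016.

\bibitem{goldstein}L. Goldstein and G. Reinert. Stein's method for the Beta distribution and the P\'olya--Eggenberger urn. \emph{Journal of Applied Probability} 50, 2013.

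\bibitem{henzi}A. Henzi and L. D\"umbgen. Some new inequalities for beta distributions. \emph{Statistics \& Probability Letters} 195, 2023. Extended version at arXiv:2202.06718.

\bibitem{marchal}O. Marchal and J. Arbel. On the sub-Gaussianity of the Beta and Dirichlet distributions. \emph{Electronic Communications in Probability} 22, no.~54, 1--14, 2017. arXiv:1705.00048.

\bibitem{saumard}A. Saumard. Weighted Poincar\'e inequalities, concentration inequalities and tail bounds related to Stein kernels in dimension one. \emph{Bernoulli} 25(4B), 3978--4006, 2019. arXiv:1804.03926.

\bibitem{segura}J. Segura. On bounds for ratios of contiguous hypergeometric functions. arXiv:2408.05573, 2024.

\bibitem{skorski}M. Skorski. Bernstein-type bounds for beta distribution. arXiv:2101.02094, 2021.

\bibitem{sra}S. Sra and D. Karp. The multivariate Watson distribution: maximum-likelihood estimation and other aspects. \emph{Journal of Multivariate Analysis} 114, 2013. arXiv:1104.4422.

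\end{thebibliography}

\end{document}
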